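# FedExP Matches Gradient Descent under Heterogeneity: Tight Rates, Stochastic Gradients and Partial Participation

Claude

*Autonomous unpublished manuscript*

## Abstract

FedExP (Jhunjhunwala et al., 2023) sets the server step size of Federated Averaging (FedAvg) from the disagreement among client updates. For heterogeneous convex objectives, its existing guarantee gives a worst-case error of order $T^{-1/2}$ after $T$ rounds, which is weaker than the $T^{-2/3}$ rate of FedAvg. That guarantee also excludes stochastic gradients and partial participation. We prove that FedExP, with no change to the algorithm or the assumptions, attains error $O(LD^2/T)$ at every level of heterogeneity. Here $L$ is the smoothness constant and $D$ is the initial distance to a minimizer. We give a matching lower bound, and we locate the threshold on the stabilizing constant $\epsilon$ at which the extra error floor of FedExP disappears. We then analyze FedExP with stochastic gradients and $S$ clients per round, without assuming a common minimizer. It attains the rate of minibatch SGD plus a bias of order $1/S$. This bias is tight, and it can make FedExP diverge almost surely.

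## 1 Introduction

In Federated Learning (FL), a server trains a model on data held by many clients. The standard method is FedAvg (McMahan et al., 2017): clients take $\tau$ gradient steps of size $\eta_l$, and the server averages their models. When the client objectives differ, the local models drift apart. A smaller $\eta_l$ reduces the drift but also slows training. For smooth convex objectives with heterogeneity $\sigma_*^2$ at the optimum, the best compromise leaves an error of order $T^{-2/3}$ (Khaled et al., 2020; Glasgow et al., 2022).

**Server Extrapolation.** FedExP multiplies the averaged update by an adaptive server step size $\eta_g^{(t)}\ge1$, following the extrapolated projection method of Pierra (1984). Write $\gamma=\eta_l\tau$. The main theorem of Jhunjhunwala et al. (2023) states that, for $\gamma\le1/(6L)$, a weighted average of the iterates satisfies

$$F(\bar w^{(T)})-F^*=O\Big(\frac{D^2}{\gamma\sum_{t<T}\eta_g^{(t)}}+L\eta_l^2\tau(\tau-1)\sigma_*^2+\gamma\sigma_*^2\Big).\tag{1}$$

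**Gaps in the Existing Guarantee.** The only lower bound given there for $\sum_t\eta_g^{(t)}$ is $T$. Tuning $\gamma$ then yields $O(LD^2/T+\sigma_*D/\sqrt T)$, which is worse than the rate without extrapolation. The theorem also requires exact gradients from all clients, because noise makes the server step size correlated with the update it multiplies. The stochastic case was left open.

This leads to our question: *Without a common minimizer, is FedExP provably faster than FedAvg, and how much of the gain survives noise and client sampling?*

**Our Contributions.**

- Under the assumptions of (1), FedExP has error at most $62LD^2/T$ for a suitable $\eta_l$, whatever the value of $\sigma_*$. No choice of $\epsilon$ and $\gamma\le1/(4L)$ improves this order (Theorems 1 and 4).
- The last term of (1) is absent when $\epsilon\ge2L\gamma^3\sigma_*^2$, and it is unavoidable when $\epsilon\le L\gamma^3\sigma_*^2/20$.
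- For non-convex objectives, a normalized client step size gives squared gradient norm $O(1/T)$ with no heterogeneity assumption (Theorem 2).
- With stochastic gradients and partial participation, FedExP attains $O(LD^2/T+\sigma D/\sqrt{ST}+GD/S)$, where $\sigma$ and $G$ measure gradients at the optimum only. The last term is a real bias of the algorithm (Theorems 3 and 5).

**Related Work.** The closest later analysis is that of Takakura et al. (2025a). They extend (1) to mirror descent and keep its three terms, exact gradients and full participation. Takakura et al. (2025b) adapt the step size rule to added privacy noise and also keep the extra floor. Li et al. (2024) and Anyszka et al. (2024) obtain fast rates for extrapolation with proximal clients, and Geetika et al. (2024) do so with client line search. These three works allow client sampling but assume a common minimizer, so that $\sigma_*=0$. Horváth et al. (2022) analyze a capped gradient-diversity step size for centralized strongly convex problems and prove convergence to a fixed neighborhood. Patel et al. (2026) improve the rate of FedAvg under an additional second-order similarity assumption.

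Our claims concern the FedExP rule. A separately tuned constant server step size can already emulate minibatch SGD (Karimireddy et al., 2020), and momentum methods are faster still (Nesterov, 2018). To our knowledge, it was not known whether the adaptive rule beats the rate of plain FedAvg when $\sigma_*>0$.

## 2 Problem Formulation and Preliminaries

We minimize $F=\frac1M\sum_{i=1}^MF_i$ over $\mathbb R^d$, with infimum $F^*>-\infty$. In the convex case we assume a minimizer $w^*$ exists, let $D\ge\|w^{(0)}-w^*\|$, and define

$$\sigma_*^2=\frac1M\sum_{i=1}^M\|\nabla F_i(w^*)\|^2.$$

This is the smallest constant for which the heterogeneity assumption behind (1) holds.

**FedExP.** In round $t$ the server fills $S$ slots with clients. Slot $j$ starts from $w_j^0=w^{(t)}$ and runs $w_j^{k+1}=w_j^k-\eta_l\nabla\ell_{jk}(w_j^k)$ for $0\le k<\tau$, where $\ell_{jk}$ is a minibatch loss. It returns $\Delta_j=w^{(t)}-w_j^\tau$. With $\bar\Delta=\frac1S\sum_j\Delta_j$, the server sets

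$$\eta_g^{(t)}=\max\Big\{1,\frac{\sum_j\|\Delta_j\|^2}{2S(\|\bar\Delta\|^2+\epsilon)}\Big\},\qquad w^{(t+1)}=w^{(t)}-\eta_g^{(t)}\bar\Delta.\tag{2}$$

We allow $\epsilon\in[0,\infty]$, where $\epsilon=\infty$ gives FedAvg. If $\epsilon=0$ and $\bar\Delta=0$, the run stops and outputs $w^{(t)}$.

**Exact Setting.** This is the setting of (1): $S=M$, slot $j$ holds client $j$, and $\ell_{jk}=F_j$. As in (1), the output is $\bar w^{(T)}=\frac1H\sum_{t<T}\eta_g^{(t)}w^{(t)}$, where $H=\sum_{t<T}\eta_g^{(t)}$.

## 3 Key Idea: Heterogeneity Forces Extrapolation

### 3.1 Motivation

Near $w^*$, the client updates have mean squared length about $\gamma^2\sigma_*^2$, while their average is about $\gamma\nabla F$. For $\epsilon=0$, FedExP therefore resembles gradient descent with step size $\gamma\sigma_*^2/(2\|\nabla F\|^2)$. This is a classical subgradient step size for target accuracy of order $\gamma\sigma_*^2$ (Polyak, 1969; Nesterov, 2018). So $H$ should be much larger than $T$. To prove it, we keep a negative term in the usual distance recursion.

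### 3.2 Progress in One Round

Fix a round. Write $w=w^{(t)}$, $x=w-w^*$, $x^+=w^{(t+1)}-w^*$, $f=F(w)-F^*$ and $\eta=\eta_g^{(t)}$. Let $\mathcal B_\ell(a,b)=\ell(a)-\ell(b)-\langle\nabla\ell(b),a-b\rangle$. Split each local gradient into

$$z_{jk}=\nabla\ell_{jk}(w^*),\qquad u_{jk}=\nabla\ell_{jk}(w_j^k)-z_{jk}.$$

Let $z_j,u_j,q_j,B_j,r_j$ be the averages over $0\le k<\tau$ of, respectively,

$$z_{jk},\quad u_{jk},\quad\|u_{jk}\|^2,\quad\mathcal B_{\ell_{jk}}(w,w^*),\quad\Big\|\frac1\tau\sum_{l<k}z_{jl}\Big\|^2.$$

Then $h_j:=\Delta_j/\gamma=z_j+u_j$. Let $\bar h,\bar z,q,B,r$ be the averages of $h_j,z_j,q_j,B_j,r_j$ over the slots, and put

$$m=\frac1S\sum_j\|h_j\|^2,\qquad s=\frac1S\sum_j\|z_j\|^2,\qquad\nu=\frac{\epsilon}{\gamma^2},\qquad N=\|\bar h\|^2+\nu.$$

Thus $\eta=\max\{1,m/(2N)\}$. This formula and Jensen's inequality give

$$\|\bar h-\bar z\|^2\le q,\qquad m\le2s+2q,\qquad s\le2m+2q,\qquad\eta\|\bar h\|^2\le m\le2\eta N.\tag{3}$$

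The inequality $\eta\|\bar h\|^2\le m$ is the key step of Jhunjhunwala et al. (2023). We also use the opposite inequality $m\le2\eta N$.

**Lemma 1.** *If every $\ell_{jk}$ is convex and $L$-smooth and $\gamma\le1/(4L)$, then, with $R=\gamma\eta\|\bar h\|^2+2L\gamma^2r$,*

$$\|x^+\|^2\le\|x\|^2-2\gamma\eta\langle\bar z,x\rangle-\gamma\eta\Big(2B+\frac{7q}{8L}\Big)+\gamma\eta R.\tag{4}$$

All proofs are in Appendix A.

## 4 Convergence Analysis

**Assumption 1 (Smoothness).** Each $\nabla F_i$ is $L$-Lipschitz.

### 4.1 Exact Gradients and Full Participation

Define the *extrapolation level* $K=\gamma^2\sigma_*^2/\epsilon$, with $K=\infty$ when $\epsilon=0$.

**Theorem 1 (convex objectives).** *Let the $F_i$ be convex and satisfy Assumption 1. In the exact setting, for every $\gamma\le1/(4L)$ and every $\epsilon$,*

$$F(\bar w^{(T)})-F^*\le\underbrace{\frac{D^2}{2\gamma H}}_{T_1:\text{ initialization}}+\underbrace{L\eta_l^2\tau(\tau-1)\sigma_*^2}_{T_2:\text{ client drift}}+\underbrace{\frac{\gamma\sigma_*^2}{2}\,\mathbf 1\{\gamma LK>\tfrac12\}}_{T_3:\text{ overshoot}}.\tag{5}$$

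*We always have $T_1\le D^2/(2\gamma T)$. Once $T\ge T_0:=36LD^2/(\gamma\sigma_*^2)$, we also have*

$$T_1\le\frac{27LD^2}{T}+\frac{4D^2}{\gamma KT}.\tag{6}$$

For the next two results, let $V_t=\frac1M\sum_i\|\nabla F_i(w^{(t)})\|^2$. If the client step size varies by round, $\gamma_t$ denotes $\tau$ times its value in round $t$.

**Corollary 1.** *Let the $F_i$ be convex and satisfy Assumption 1, in the exact setting.*

*(a) If $\gamma=\min\{\frac1{4L},\frac{36LD^2}{\sigma_*^2T}\}$ and $0\le\epsilon\le2L\gamma^3\sigma_*^2$, then*

$$F(\bar w^{(T)})-F^*\le\frac{62LD^2}{T}.$$

*(b) Fix a target $\mathcal E>0$, and let $\epsilon=0$ and $\gamma_t=\min\{\frac1{8L},\frac{\mathcal E}{V_t}\}$. For every $T\ge40LD^2/\mathcal E$, the average of the iterates with weights $\gamma_t\eta_g^{(t)}$ has error at most $4\mathcal E$.*

**Theorem 2 (non-convex objectives).** *Let Assumption 1 hold in the exact setting, with $\epsilon=0$ and arbitrary $\gamma_t>0$. Let $\delta_0>0$ be an upper bound on $F(w^{(0)})-F^*$. If $\sum_{t<T}\gamma_tV_t>4\delta_0$, or if the run stops early, then some $t<T$ satisfies $\|\nabla F(w^{(t)})\|^2\le8L\gamma_tV_t$. In particular:*

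*(a) With $\gamma_t=5\delta_0/(TV_t)$, stopping if $V_t=0$, we have $\min_{t<T}\|\nabla F(w^{(t)})\|^2\le40L\delta_0/T$.*

*(b) Suppose $\sigma_-^2\le\frac1M\sum_i\|\nabla F_i-\nabla F\|^2\le\sigma_g^2$ everywhere. With constant $\gamma\le1/(16L)$,*

$$\min_{t<T}\|\nabla F(w^{(t)})\|^2\le\max\Big\{16\gamma L\sigma_g^2,\ \frac{4\delta_0}{\gamma T}-\sigma_-^2\Big\}.$$

**Discussion.** Theorem 1 implies (1) for the same algorithm and output, and Corollary 1(a) improves the resulting rate from $T^{-1/2}$ to $T^{-1}$. The theorem also explains the role of $\epsilon$. When $1\ll K\le1/(2\gamma L)$, FedExP has only the drift floor of FedAvg, and after $T_0$ rounds its initialization error is smaller by a factor of order $K$.

Corollary 1(a) uses the actual value of $\sigma_*$. Part (b) needs neither $\sigma_*$ nor $D$ to set the step sizes, but the server must aggregate the scalar $V_t$ before local training. At the same cost, Theorem 2(a) improves the $T^{-1/2}$ rate implied by the non-convex theorem of Jhunjhunwala et al. (2023) and drops its bounded-variance assumption.

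### 4.2 Stochastic Gradients and Partial Participation

**Assumption 2 (Sampling).** Slots are independent within and across rounds. Slot $j$ of round $t$ draws a client from a prescribed distribution $p_j^{(t)}$, and $\frac1S\sum_jp_j^{(t)}$ is uniform. Given its client $i$, the slot draws i.i.d. minibatch losses with mean $F_i$. Every minibatch loss $\ell$ is convex and $L$-smooth, with $\|\nabla\ell(w^*)\|\le G$.

This covers full participation and uniform sampling with replacement. It also covers sampling without replacement when $S$ divides $M$: condition on a uniformly random partition into $S$ equal groups in each round, and draw one client per group. For finite datasets, $G$ is automatically finite.

Let $v_i$ be the variance of client $i$'s minibatch gradient at $w^*$. In this setting we define

$$\sigma^2=\sigma_*^2+\frac1{\tau M}\sum_iv_i,\qquad K=\frac{\gamma^2\sigma^2}{\epsilon},\qquad\alpha=\gamma K.$$

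Note that $\sigma\le G$. The quantity $\alpha$ acts as the overall step size.

**Assumption 3 (Cohort size).** $\sigma>0$, $S\ge2$ and $S\ge100(G/\sigma)^2\log S$.

This condition does not involve $T$. It ensures that a typical cohort sees a constant fraction of $\sigma^2$.

**Theorem 3 (stochastic FedExP).** *There is an absolute constant $c>0$ with the following property. Let Assumptions 2 and 3 hold, let $1\le K\le\sqrt S$, and set*

$$\mathcal E=\underbrace{\frac{D^2}{\alpha T}}_{\text{initialization}}+\underbrace{L\gamma^2\sigma^2}_{\text{client drift}}+\underbrace{\frac{\alpha\sigma^2}{S}}_{\text{variance}}+\underbrace{\frac{\alpha TG^2}{S^2}}_{\text{step size bias}}.\tag{7}$$

*If $K^2L\mathcal E\le c\sigma^2$ and $\hat t$ is uniform on $\{0,\dots,T-1\}$, then $F(w^{(\hat t)})-F^*\le\mathcal E/c$ with probability at least $0.9$.*

**Corollary 2.** *Under Assumptions 2 and 3, for every $T$ and $\tau$ there are $\eta_l>0$ and $\epsilon\in(0,\infty]$ such that, with probability at least $0.9$,*

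$$F(w^{(\hat t)})-F^*=O\Big(\frac{LD^2}{T}+\frac{\sigma D}{\sqrt{ST}}+\frac{GD}{S}\Big).$$

**Discussion.** The first two terms are the standard rate of minibatch SGD, and no $T^{-2/3}$ term remains. For example, if $\sigma_*$ and $G$ are of order $LD$ and $T\le S$, the error is $O(LD^2/T)$. In that regime FedAvg with $\tau\ge2$ has worst-case error $\Omega(LD^2T^{-2/3})$ even with exact gradients.

The proof handles the correlation between $\eta_g^{(t)}$ and $\bar\Delta$ by deleting one slot at a time. It combines the stability argument of Bousquet and Elisseeff (2002) with the idea of a decorrelated surrogate step size, used for AdaGrad by Ward et al. (2019). What is specific to FedExP is that the $S$ resulting changes in $\eta$ have a *sum* of order $K$, apart from a term that Lemma 1 absorbs. This gives bias $1/S$, whereas Cauchy–Schwarz would give $1/\sqrt S$.

## 5 Further Insights: Lower Bounds for FedExP

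**Each term of Theorem 1 is needed.** Fix $L,D,T,\tau,\epsilon$, $\gamma\le1/(4L)$ and $0<\sigma_*\le LD/4$. Let $\mathcal R$ be the supremum of $F(\bar w^{(T)})-F^*$ in the exact setting, over convex problems with these parameters, two clients and $d\le2$.

**Theorem 4.** *The following bounds hold.*

1. $\mathcal R\ge\frac18\min\{LD^2,\ D^2/(\gamma\max\{1,K\}T)\}$.
2. *If $T\le T_0/288$, then* $\mathcal R\ge\frac1{16}\min\{LD^2,\ D^2/(\gamma T)\}$.
3. *If $\gamma LK\ge20$, then* $\mathcal R\ge\gamma\sigma_*^2/30$.
4. $\mathcal R\ge L\eta_l^2\tau(\tau-1)\sigma_*^2/60$.

*Consequently $\mathcal R\ge LD^2/(240T)$ for all such $\gamma$ and $\epsilon$.*

In this parameter range, the bound of Theorem 1 is therefore tight up to constants whenever it is below $LD^2$. The only possible exceptions are the constant-factor windows $T_0/288<T<T_0$ and $1/2<\gamma LK<20$.

**Client sampling can make FedExP diverge.** Jhunjhunwala et al. (2023) viewed the restriction to the exact setting as a limitation of their proof. The next result shows that (1) has no stochastic analogue with a floor that is uniform in $T$.

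**Theorem 5.** *Let $S$ exceed an absolute constant and let $0<\sigma\le SLD$. Take any $\eta_l,\tau,\epsilon$ with $4\le K\le\sqrt S$. There is a convex problem on $\mathbb R$ with three clients, full-batch gradients and uniform sampling with replacement, satisfying Assumptions 1–3 with $G=\sqrt2\sigma$, on which $F(w^{(t)})\to\infty$ almost surely. Moreover, for each $t\ge5120S$, with probability at least $0.9$,*

$$F(w^{(t)})-F^*=\Omega\Big(\frac{GD}{S}+\frac{\alpha tG^2}{S^2}\Big).$$

So the bias term in (7) has the correct order, and no tuning with $4\le K\le\sqrt S$ removes the term $GD/S$.

## 6 Conclusion

With exact gradients, FedExP has the $\Theta(LD^2/T)$ rate of gradient descent on heterogeneous convex problems, which is polynomially faster than FedAvg. With noise and client sampling, it has the rate of minibatch SGD up to a tight bias of order $1/S$. Our stochastic guarantee is for a random iterate, holds with constant probability, and has large constants that we did not optimize. Small cohorts, levels $K>\sqrt S$ and stochastic non-convex objectives remain open.

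## Appendix A: Proofs

We use two standard facts about a convex $L$-smooth function $\ell$ (Nesterov, 2018). First,

$$\tfrac1{2L}\|\nabla\ell(a)-\nabla\ell(b)\|^2\le\mathcal B_\ell(a,b)\le\tfrac L2\|a-b\|^2.$$

Second, the map $a\mapsto a-\eta_l\nabla\ell(a)$ is nonexpansive for $\eta_l\le2/L$.

### A.1 Proof of Lemma 1

The argument refines the drift estimates of Khaled et al. (2020) and Karimireddy et al. (2020). With $\ell=\ell_{jk}$, the three-point identity gives

$$\begin{aligned}\langle u_{jk},x\rangle&=\mathcal B_\ell(w,w^*)+\mathcal B_\ell(w^*,w_j^k)-\mathcal B_\ell(w,w_j^k)\\&\ge\mathcal B_\ell(w,w^*)+\frac{\|u_{jk}\|^2}{2L}-\frac L2\|w_j^k-w\|^2.\end{aligned}$$

Since $w-w_j^k=\eta_l\sum_{l<k}(z_{jl}+u_{jl})$, we have

$$\|w_j^k-w\|^2\le2\gamma^2\Big\|\frac1\tau\sum_{l<k}z_{jl}\Big\|^2+2\gamma^2q_j.$$

Average over $j$ and $k$, and use $L\gamma^2\le1/(16L)$, to get

$$\langle\bar h-\bar z,x\rangle\ge B+\frac{7q}{16L}-L\gamma^2r.\tag{8}$$

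Substituting (8) into the expansion of $\|x-\gamma\eta\bar h\|^2$ proves (4). ∎

### A.2 Convergence Analysis for Convex Objectives

**Proof of Theorem 1.** In the exact setting, $\bar z=0$, $B=f$, $s=\sigma_*^2$ and $\|\bar h\|^2\le q$. Also $r\le(1-1/\tau)\sigma_*^2$, so $L\gamma^2r\le T_2$. If the run stops, (8) gives $f\le T_2$ at the output, and the theorem holds with $T_1=0$. Assume it does not stop.

*Bounding the overshoot.* By (3) and the monotonicity of $y\mapsto y/(y+\nu)$,

$$\eta\|\bar h\|^2\le\max\Big\{q,\ \frac{(\sigma_*^2+q)\,q}{q+\nu}\Big\}\le\min\big\{\sigma_*^2+q,\ \max\{1,K\}\,q\big\}.$$

Use the second entry of the minimum if $\gamma LK\le1/2$, and the first otherwise. In both cases $\gamma\eta\|\bar h\|^2\le q/(2L)+2T_3$. Put $\Phi=T_2+T_3$, so that $\Phi\le\frac34\gamma\sigma_*^2$. Lemma 1 gives

$$\|x^+\|^2\le\|x\|^2-\gamma\eta\Big(2f+\frac q{3L}-2\Phi\Big).\tag{9}$$

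Summing over rounds, with subscript $t$ marking the round,

$$\sum_{t<T}\eta_t\Big(2f_t+\frac{q_t}{3L}\Big)\le\frac{D^2}\gamma+2\Phi H.\tag{10}$$

Dropping $q_t$ and applying Jensen's inequality proves (5). The first bound on $T_1$ follows from $H\ge T$.

*Bounding $H$ from below.* By (3), every round satisfies

$$\sigma_*^2\le2m+2q\le4\eta(q+\nu)+2q\le6\eta q+4\eta\nu.$$

Sum this over rounds, and bound $\sum_t\eta_tq_t$ by dropping $f_t$ in (10):

$$T\sigma_*^2\le\frac{18LD^2}\gamma+(36L\Phi+4\nu)H.$$

Dividing by $\sigma_*^2$ gives $T\le T_0/2+(27\gamma L+4/K)H$. For $T\ge T_0$ it follows that $1/(2H)\le(27\gamma L+4/K)/T$, which is (6). ∎

The next lemma does not need convexity.

**Lemma 2.** *Under Assumption 1 in the exact setting, a round with $\gamma\le1/(8L)$ and $V=V_t$ satisfies*

$$\|\bar h-\nabla F(w)\|\le\tfrac87\gamma L\sqrt V,\qquad\tfrac67\sqrt V\le\sqrt m\le\tfrac87\sqrt V.$$

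**Proof.** Let $d_k=\|\nabla F_j(w_j^k)-\nabla F_j(w)\|$. Smoothness gives $d_{k+1}\le d_k+\eta_lL(d_k+\|\nabla F_j(w)\|)$. Hence

$$d_k\le(e^{\gamma L}-1)\|\nabla F_j(w)\|\le\tfrac87\gamma L\|\nabla F_j(w)\|.$$

The same bound holds for $\|h_j-\nabla F_j(w)\|$. Both claims follow from the triangle inequality and Cauchy–Schwarz. ∎

**Proof of Corollary 1.** (a) The choice of $\gamma$ gives $\Phi\le27LD^2/T$. If $\gamma=1/(4L)$, then $T_1\le2LD^2/T$. Otherwise $T=T_0$ and $\gamma K\ge1/(2L)$, so (6) gives $T_1\le35LD^2/T$.

(b) The first standard fact gives $\sigma_*^2\le2V_t+4Lf_t$. Inequality (9) holds in each round with that round's $\gamma_t$ and $\Phi_t$, and

$$2\Phi_t\le\tfrac54\gamma_t\sigma_*^2\le\tfrac52\mathcal E+\tfrac58f_t.$$

If the run stops in round $t$, then $f_t\le\Phi_t$, so $f_t\le2\mathcal E$. Otherwise, let $A=\sum_{t<T}\gamma_t\eta_t$ and sum (9):

$$\sum_{t<T}\gamma_t\eta_t\Big(f_t+\frac{q_t}{3L}\Big)\le D^2+\tfrac52\mathcal EA.$$

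In a round with $\gamma_t=\mathcal E/V_t$, (3) and Lemma 2 give $\gamma_t\eta_tq_t\ge\gamma_tm_t/2\ge\mathcal E/3$. In any other round, $8L\gamma_t\eta_t\ge1$. Therefore

$$T\le8LA+\frac3{\mathcal E}\sum_t\gamma_t\eta_tq_t\le31LA+\frac{9LD^2}{\mathcal E}.$$

So $A\ge D^2/\mathcal E$, and the error is at most $D^2/A+\frac52\mathcal E\le4\mathcal E$. ∎

### A.3 Convergence Analysis for Non-Convex Objectives

**Proof of Theorem 2.** Consider a round in which $g=\nabla F(w)$ satisfies $\|g\|^2>8L\gamma V$. Since $V\ge\|g\|^2$, we have $\gamma L<1/8$. Lemma 2 gives

$$\|\bar h-g\|\le\frac{\|g\|^2}{7\sqrt V}\le\frac{\|g\|}7.$$

Thus $\|\bar h\|\ge\frac67\|g\|>0$, so the run does not stop, and $\langle g,\bar h\rangle\ge\frac56\|\bar h\|^2$. Because $\epsilon=0$, we have $m/2\le\eta\|\bar h\|^2\le m$. Hence

$$\gamma\eta L\le\frac{\gamma Lm}{\|\bar h\|^2}\le\frac{64}{36}\cdot\frac{\gamma LV}{\|g\|^2}\le\frac29.$$

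By smoothness of $F$ and Lemma 2,

$$F(w^{(t)})-F(w^{(t+1)})\ge\Big(\frac56-\frac19\Big)\gamma\eta\|\bar h\|^2\ge\frac{13}{36}\gamma m\ge\frac{\gamma V}4.$$

If all $T$ rounds are of this kind, then $\sum_t\gamma_tV_t\le4\delta_0$. This proves the main claim and (a).

For (b), note that $\|g\|^2+\sigma_-^2\le V\le\|g\|^2+\sigma_g^2$. If some round has $\|g\|^2\le8L\gamma V$, then $\|g\|^2\le16\gamma L\sigma_g^2$ in that round. Otherwise $\gamma\sum_t(\|\nabla F(w^{(t)})\|^2+\sigma_-^2)\le4\delta_0$. ∎

### A.4 Convergence Analysis with Noise and Client Sampling

Until the end of Lemma 3, expectations and probabilities are conditional on the start of the round. Assumption 2 gives

$$\mathbb E\bar z=0,\quad\mathbb E\|\bar z\|^2\le\sigma^2/S,\quad\mathbb EB=f,\quad\mathbb Es=\sigma^2,\quad\mathbb Er\le\sigma^2.$$

The last bound holds because $\mathbb E\|\sum_{l<k}z_{jl}\|^2$ is nondecreasing in $k$.

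Assumption 3 implies $S>600$ and $G^2\le S\sigma^2/600$. Each of $s$ and $r$ is an average of independent variables in $[0,G^2]$. By the multiplicative Chernoff bounds, each of the events

$$s>2\sigma^2,\qquad r>2\sigma^2,\qquad s<\sigma^2/2$$

has probability at most $\exp(-S\sigma^2/(8G^2))\le S^{-12}$.

**Lemma 3.** *Let $C_0=1500$, $\beta=G\|x\|/S$ and $\Gamma=\mathbb E[\eta(B+q/L)]$. Suppose $1\le K\le\sqrt S$, $\alpha L\le1/32$ and $K^2L\beta\le\sigma^2/C_0$. Then:*

*(a) $\mathbb E\|x^+\|^2\le\|x\|^2-\frac\gamma2\Gamma+C_0\alpha\big(L\gamma^2\sigma^2+\alpha\sigma^2/S+\beta\big)$.*

*(b) If $\Gamma\le\sigma^2/(C_0L)$, then $f\le C_0\Gamma/K$.*

**Proof.** Recall that $\nu=\sigma^2/K$.

*Step 1: deleting one slot.* Let $m_{-j},N_{-j},\eta_{-j}$ be the values of $m,N,\eta$ when $h_j$ is replaced by $0$. They are independent of slot $j$.

Nonexpansiveness gives $\|w_j^{k+1}-w^*\|\le\|w_j^k-w^*\|+\eta_lG$. Hence $\|h_j\|\le G+L(\|x\|+\gamma G)\le2G+L\|x\|$, and

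$$\frac{\|h_j\|}S\le\frac{2G}S+\frac{L\beta}G\le\frac{2\sigma}{\sqrt{600S}}+\frac{\sigma}{C_0K^2}\le\frac{\sqrt\nu}2.$$

Since $\sqrt N$ is the norm of the vector $(\bar h,\sqrt\nu)$, we get $|\sqrt N-\sqrt{N_{-j}}|\le\sqrt\nu/2$. Both $N$ and $N_{-j}$ are at least $\nu$, so $\frac49\le N_{-j}/N\le\frac94$. It follows that

$$\eta\ge\tfrac49\eta_{-j}\ \text{ always},\qquad\eta_{-j}\ge\tfrac29\eta\ \text{ if }m_{-j}\ge m/2.\tag{11}$$

Next,

$$\begin{aligned}|\eta-\eta_{-j}|&\le\frac{m-m_{-j}}{2N}+\frac{m_{-j}}{2N}\cdot\frac{|N-N_{-j}|}{N_{-j}}\\&\le\frac{\|h_j\|^2}{2SN}+\frac{9\eta}{4N}\Big(\frac{2\|\bar h\|\|h_j\|}S+\frac{\|h_j\|^2}{S^2}\Big).\end{aligned}$$

The first terms sum over $j$ to $m/(2N)\le\eta$. Therefore

$$W:=\sum_j|\eta-\eta_{-j}|\le5\eta\Big(1+\frac{\|\bar h\|\sqrt m}\nu+\frac m{S\nu}\Big)\le5\eta\Big(1+\frac{2m}\nu\Big).\tag{12}$$

We have $\bar z=\frac1S\sum_j(z_j-\mathbb Ez_j)$, and $\eta_{-j}$ is independent of $z_j$. Thus

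$$\big|\mathbb E[\eta\langle\bar z,x\rangle]\big|=\Big|\frac1S\sum_j\mathbb E\big[(\eta-\eta_{-j})\langle z_j-\mathbb Ez_j,x\rangle\big]\Big|\le2\beta\,\mathbb EW.\tag{13}$$

*Step 2: bounding $W$ and $\eta R$.* Let $\Sigma=\max\{\sigma^2,s,r\}$, so $\Sigma\le G^2\le S\sigma^2$. By (3) and the definition of $\eta$,

$$m\le4\max\{q,\Sigma\},\qquad R\le5\gamma\max\{q,\Sigma\},\qquad\eta\le\max\{1,Km/(2\sigma^2)\}.$$

There are three cases.

- **Case $q\ge\Sigma$.** Here $\eta R\le5\gamma\eta q\le\eta q/(4L)$. The last bound in (12) gives $W\le45K\eta q/\sigma^2$.

- **Case $q<\Sigma\le2\sigma^2$.** Here $m\le8\sigma^2$ and $\eta\le4K$. Using $\|\bar h\|^2\le2q+2\|\bar z\|^2$ and $8\alpha\le1/(4L)$,
$$\eta R\le\frac{\eta q}{4L}+32K\alpha\|\bar z\|^2+16KL\gamma^2\sigma^2.$$
Also $m/(S\nu)\le8K/S\le\frac12$ and
$$\frac{\|\bar h\|\sqrt m}{\nu}\le\frac{3K\|\bar h\|}{\sigma}\le\frac32+\frac{3K^2(q+\|\bar z\|^2)}{\sigma^2}.$$
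The first bound in (12) then gives $W\le60K(1+K^2\|\bar z\|^2/\sigma^2)+15K^2\eta q/\sigma^2$.

- **Case $q<\Sigma$ and $\Sigma>2\sigma^2$.** This has probability at most $2S^{-12}$. Here $m\le4S\sigma^2$ and $\eta\le2KS$, so $\eta R\le10\alpha S^2\sigma^2$ and $W\le90KS^3$.

Taking expectations and using $K^2\le S$,

$$\mathbb E[\eta R]\le\frac{\mathbb E[\eta q]}{4L}+33K\Big(\frac{\alpha\sigma^2}S+L\gamma^2\sigma^2\Big),\qquad\mathbb EW\le121K+\frac{45K^2}{\sigma^2}\mathbb E[\eta q].$$

By (13) and the hypothesis on $\beta$,

$$2\gamma\big|\mathbb E[\eta\langle\bar z,x\rangle]\big|\le484\alpha\beta+\frac{\gamma\,\mathbb E[\eta q]}{8L}.$$

Insert these bounds into the expectation of (4). Since $\frac78-\frac14-\frac18=\frac12$, this proves (a).

*Step 3: extrapolation is active.* Under the hypothesis of (b), $\mathbb E[\eta q]\le\sigma^2/C_0$. Consider the event

$$\eta q\le\sigma^2/100,\qquad\|\bar z\|^2\le\nu,\qquad s\ge\sigma^2/2.$$

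By Markov's inequality and the Chernoff bound above, it fails with probability at most $\frac1{15}+\frac KS+S^{-12}\le\frac12$. On this event, (3) gives

$$0.24\sigma^2\le\frac s2-q\le m\le2\eta(2q+3\nu)\le0.04\sigma^2+6\eta\nu,$$

so $\eta\ge K/30$. Also $\|h_j\|^2/S\le2G^2/S+2q\le m/2$ for every $j$. By (11), $\eta_{-j}\ge K/135$ on the event, and so $\mathbb E\eta_{-j}\ge K/270$.

Finally, $B_j\ge0$ depends only on slot $j$. By (11) and independence,

$$\Gamma\ge\frac1S\sum_j\mathbb E[\eta B_j]\ge\frac4{9S}\sum_j\mathbb E\eta_{-j}\;\mathbb EB_j\ge\frac{Kf}{C_0}.\qquad∎$$

**Proof of Theorem 3.** Let $\Lambda=60C_0$ and $c=1/(2C_0\Lambda^2)$. Since $\mathcal E\ge L\gamma^2\sigma^2$, the hypothesis gives $(\alpha L)^2\le c$, so $\alpha L\le1/32$.

Let $\theta$ be the first $t$ with $\|x_t\|^2>\Lambda^2\alpha T\mathcal E$. For $t<\theta$,

$$\beta_t\le\Lambda\sqrt{\mathcal E\cdot\alpha TG^2/S^2}\le\Lambda\mathcal E.$$

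Hence $K^2L\beta_t\le\Lambda c\sigma^2\le\sigma^2/C_0$, and Lemma 3 applies in these rounds. Let $n=\min\{\theta,T\}$. Summing part (a) and using $D^2\le\alpha T\mathcal E$,

$$\mathbb E\|x_n\|^2+\frac\gamma2\,\mathbb E\sum_{t<n}\Gamma_t\le D^2+C_0(1+\Lambda)\alpha T\mathcal E\le\frac{\Lambda^2}{20}\alpha T\mathcal E.$$

This gives $\Pr(\theta<T)\le1/20$ and $\mathbb E[\Gamma_{\hat t}\mathbf 1\{\hat t<\theta\}]\le\Lambda^2K\mathcal E/10$. By Markov's inequality, with probability at least $0.9$ we have both $\hat t<\theta$ and

$$\Gamma_{\hat t}\le2\Lambda^2K\mathcal E\le\frac{\sigma^2}{C_0L}.$$

Lemma 3(b) then gives $f_{\hat t}\le2C_0\Lambda^2\mathcal E=\mathcal E/c$. ∎

**Proof of Corollary 2.** Set

$$\mathcal E_0=\frac{2LD^2}{\sqrt c\,T}+\frac{\sigma D}{\sqrt{ST}}+\frac{GD}S,\qquad\alpha_0=\frac{D^2}{T\mathcal E_0}.$$

Then $(\alpha_0L)^2\le c/4$. Each of $D^2/(\alpha_0T)$, $\alpha_0\sigma^2/S$ and $\alpha_0TG^2/S^2$ is at most $\mathcal E_0$.

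If $4L\mathcal E_0\le c\sigma^2$, choose

$$K^2=\min\Big\{S,\frac{c\sigma^2}{4L\mathcal E_0}\Big\},\qquad\gamma=\frac{\alpha_0}K,\qquad\epsilon=\frac{\gamma^2\sigma^2}K.$$

Then $\alpha=\alpha_0$ and $L\gamma^2\sigma^2=\max\{L\alpha^2\sigma^2/S,\ 4(\alpha L)^2\mathcal E_0/c\}\le\mathcal E_0$. So $\mathcal E\le4\mathcal E_0$ and $K^2L\mathcal E\le c\sigma^2$, and Theorem 3 applies.

Otherwise the drift is already small without extrapolation. Take $\epsilon=\infty$ and $\gamma=\alpha_0$, so that $\eta=1$ and $L\gamma^2\sigma^2\le c\sigma^2/(4L)\le\mathcal E_0$. In each round,

$$\mathbb ER\le2\gamma\,\mathbb Eq+2\gamma\sigma^2/S+2L\gamma^2\sigma^2.$$

Summing the expectation of (4) gives $\mathbb Ef_{\hat t}\le D^2/(2\gamma T)+\gamma\sigma^2/S+L\gamma^2\sigma^2\le3\mathcal E_0$. Markov's inequality finishes the proof. ∎

### A.5 Lower Bounds

For $g>0$, let $\phi_g$ be the Huber function, equal to $Ly^2/2$ for $|y|\le g/L$ and to $g|y|-g^2/(2L)$ otherwise. It is the standard hard instance for gradient descent (Drori and Teboulle, 2014). It is convex and $L$-smooth, with $|\phi_g'|\le g$, and $\phi_g(y)\ge g|y|/2$ for $|y|\ge g/L$.

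**Proof of Theorem 4.** Write $\sigma=\sigma_*$, and let $w_1,w_2$ denote coordinates. In every instance below, $w^*=0$ and both client gradients at $0$ have norm $\sigma$.

Parts 1 and 3 use $F_\pm(w)=\phi_g(w_1)\pm\sigma w_2$, started with $w_2=0$. The normalized updates are $(h,\pm\sigma)$ for some $|h|\le g$. Hence the server keeps $w_2=0$, and

$$w_1^+=w_1-\gamma\eta h,\qquad\eta=\max\Big\{1,\frac{h^2+\sigma^2}{2(h^2+\nu)}\Big\}.$$

*Part 1.* The claim is trivial for $K=\infty$. Otherwise start at $w_1=D$ and take $g=\frac12\min\{LD,\ D/(\gamma\max\{1,K\}T)\}$. Since $\eta\le\max\{1,K\}$, each round moves by at most $D/(2T)$. All iterates up to round $T$ have $w_1\ge D/2\ge g/L$, so the error is at least $gD/4$.

*Part 2.* We hide the heterogeneity from the algorithm. Let $g=\min\{LD/4,\ D/(2\gamma T)\}$ and $b=(g^2+\sigma^2)/L$. The conditions $\sigma\le LD/4$ and $T\le LD^2/(8\gamma\sigma^2)$ give $\sigma^2\le LgD/4$, so $b\le gD/2$. Define $\psi$ by $\psi(0)=0$ and $\psi'(y)=\min\{1,\max\{0,y/b\}\}$, and let

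$$F_\pm(w)=\pm\sigma w_2+\psi(gw_1\mp\sigma w_2).$$

These functions are convex and $L$-smooth, and $F\ge0=F(0)$. On the half-line $\{w_1\ge D/2,\ w_2=0\}$, both gradients equal $(g,0)$, so $\eta=1$. Start at $(D,0)$. Since $\gamma gT\le D/2$, all local and global iterates stay on this half-line, where $F=gw_1-b/2\ge gD/4$.

*Part 3.* Take $g^2=\gamma L\sigma^2/20$, so that $\nu\le g^2\le\sigma^2$. If $|w_1|\ge5g/(4L)$, the local iterates stay in a linear piece of $\phi_g$, and $h=g\,\mathrm{sign}(w_1)$. Then $\eta$ takes a fixed value in $[\sigma^2/(4g^2),\ \sigma^2/g^2]$. The step length $\lambda=\gamma\eta g$ therefore lies in $[5g/L,\ 20g/L]$.

Start at $w_1=3\lambda/4\le15g/L\le D$. The iterates alternate between $3\lambda/4$ and $-\lambda/4$, with equal weights. The output has $w_1\ge\lambda/4\ge5g/(4L)$, so its error is at least $3g^2/(4L)=3\gamma\sigma^2/80$.

*Part 4.* The claim is trivial for $\tau=1$, and for $\epsilon=0$ it follows from Part 3. Otherwise we use the drift example of Karimireddy et al. (2020), namely $F_1(w)=Lw^2/2+\sigma w$ and $F_2(w)=-\sigma w$.

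Here $h_1=\mu(Lw+\sigma)$ and $h_2=-\sigma$, where $\mu=\frac1\tau\sum_{k<\tau}(1-\eta_lL)^k$. From $\frac34k\eta_lL\le1-(1-\eta_lL)^k\le k\eta_lL$ we get $\frac38\eta_lL(\tau-1)\le1-\mu\le\frac18$. Start at $w^{(0)}=\sigma(1/\mu-1)/L\le D$. There $\bar h=0$, so FedExP never moves. Its error is

$$\frac L4(w^{(0)})^2\ge\frac9{256}L\eta_l^2(\tau-1)^2\sigma^2\ge\frac9{512}L\eta_l^2\tau(\tau-1)\sigma^2.$$

*Final claim.* If $\gamma LK\le20$, use Part 1. If $T\le T_0/288$, use Part 2. In the remaining case $\gamma\sigma^2>LD^2/(8T)$, and Part 3 applies. ∎

**Proof of Theorem 5.** Skewed noise is known to bias other step sizes that depend on the current sample (Reddi et al., 2018; Orvieto et al., 2022). We compute the size of this effect for (2).

Let $a=\sigma/\sqrt2$ and $g=a/(64S)$. Take $F_i(w)=\phi_g(w)+\zeta_iw$ with $(\zeta_1,\zeta_2,\zeta_3)=(a,a,-2a)$, and start at $w^{(0)}=D$. Then $F=\phi_g$, $G=2a$ and $\nu=2a^2/K$. The update is

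$$w^+=w-\gamma\Psi(\bar h,m),\qquad\Psi(y,m)=y\max\Big\{1,\frac m{2(y^2+\nu)}\Big\}.$$

*Reduction to a random walk.* Wherever the iterate is, $|u_j|\le g$. Hence $|\bar h-\bar z|\le g$, $|m-s|\le5ag$ and $m,s\le9a^2$. On this range, $\Psi$ is $\frac94K$-Lipschitz in $y$. Its Lipschitz constant in $m$ is at most $1/(4\sqrt\nu)\le K/a$. With $Y=\Psi(\bar z,s)$, we obtain

$$w^+\ge w-\gamma Y-8\alpha g=w-\gamma Y-\frac{\alpha a}{8S}.\tag{14}$$

The variables $Y$ are i.i.d. across rounds. Since $s\le4a^2$, we have $|Y|\le K|\bar z|$ and $\mathbb EY^2\le2K^2a^2/S$.

*The mean of $Y$.* Each $\zeta_i$ satisfies $\zeta_i^2=2a^2-a\zeta_i$. So $s=a^2(2-y)$, where $y=\bar z/a$, and

$$Y=ay\max\Big\{1,\ \frac K4\cdot\frac{2-y}{1+Ky^2/2}\Big\}.$$

Because $K\ge4$, the second entry exceeds $1$ when $|y|\le1/4$. By Hoeffding's inequality, dropping the maximum changes $\mathbb EY$ by $O(ae^{-S/72})$.

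The moments of $y$ are $\mathbb Ey=0$, $\mathbb Ey^2=2/S$, $\mathbb Ey^3=-2/S^2$, and $\mathbb E|y|^p=O(S^{-p/2})$ for $p=4,5$. Since $K\le\sqrt S$,

$$\mathbb E\,\frac{2y-y^2}{1+Ky^2/2}=\mathbb E[2y-y^2-Ky^3]+O\big(K\,\mathbb Ey^4+K^2\,\mathbb E|y|^5\big)=-\frac2S+O(S^{-3/2}).$$

Thus $\mathbb EY\le-Ka/(4S)$ once $S$ exceeds an absolute constant.

*Conclusion.* Summing (14),

$$w^{(t)}\ge D+\frac{\alpha at}{8S}-\gamma\sum_{n<t}(Y_n-\mathbb EY_n).$$

The strong law of large numbers gives $w^{(t)}\to\infty$, and hence $F(w^{(t)})\to\infty$, almost surely. By Chebyshev's inequality, $w^{(t)}\ge D+\alpha at/(16S)$ with probability at least $1-512S/t$. On that event, since $D\ge g/L$,

$$F(w^{(t)})-F^*\ge\frac g2\Big(D+\frac{\alpha at}{16S}\Big)=\Omega\Big(\frac{GD}S+\frac{\alpha tG^2}{S^2}\Big).\qquad∎$$
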